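\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\emph{\roman*)},itemsep=-.3ex}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\Gamma}
\newcommand{\tG}{\tilde\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\varphi}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\atob}[2]{\emph{#1)} $\Rightarrow$ \emph{#2)}.}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Approximate Representation of Almost Quasi-Monotone Functionals by Families of Separating Hyperplanes}
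\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the closed convex sets on which every approximately quasi-monotone functional is uniformly close to a quasi-monotone one and, in the continuous case, to one that has a family of separating hyperplanes. The only obstruction is that arbitrarily large simplices occur as approximate projective images of the set. In particular, there is a dimension-free bound on the balls of $L_p$, $1<p<\infty$, but not on cubes. Away from the boundary, we show that the problem is equivalent to the stability of affine functions. This yields a non-linear version of the Kalton--Roberts theorem, which we apply to property elicitation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $B$ be a convex subset of a real normed space $E$, lying in a closed affine hyperplane that misses the origin, and let $\G:B\to\R$ be continuous and locally non-constant. Under mild assumptions on $B$, Steinwart \cite{St15} showed that $\G$ has convex level sets if and only if it has a \emph{separating family}. This is a family of functionals $z_r'\in E'$, indexed by the interior points $r$ of $\G(B)$, with
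\begin{equation}\label{sep}
 \sign\ip{z_r'}{x}=\sign(\G(x)-r)\,,\qquad x\in B.
\end{equation}
Now assume that the level sets are convex only up to an error $\e>0$, that is, $|\G-r|\le\e$ on every segment with endpoints in $\{\G=r\}$. By Lemma \ref{levels}, this amounts to
\begin{equation}\label{eqm}
 \min\{\G(x),\G(y)\}-\e\le\G(z)\le\max\{\G(x),\G(y)\}+\e
\end{equation}
for all $x,y\in B$ and all $z$ in the segment $[x,y]$. A map satisfying \eqref{eqm}, continuous or not, will be called \emph{$\e$-quasi-monotone}. For $\e=0$ this is the usual quasi-monotonicity. We ask:
\begin{enumerate}
 \item For which $B$ is there a constant $c$ such that every continuous $\e$-quasi-monotone $\G$ is within $c\e$ of a functional with a separating family?
 \item When does such a constant exist at least on those parts of $B$ that keep a distance from the boundary?
\end{enumerate}

One reason for asking comes from statistics. A map $\G$ on a convex set of probability measures is called elicitable if there is a scoring function $S$ such that $\G(P)$ is the unique minimizer of $r\mapsto\E_{Y\sim P}S(r,Y)$. Convex level sets are necessary for this, and scoring functions are constructed by integrating separating families, see \cite{Gn11,SPWZ14,St15}. The issue is thus whether a property that almost passes the standard test for elicitability can almost be elicited, with an error that does not depend on the number of outcomes. The same issue arises in decision theory, where quasi-monotonicity corresponds to the betweenness axiom \cite{De86}. For dimension-dependent results on approximate versions of related axioms we refer to \cite{ChEc25}.

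Problems of this type go back to Hyers and Ulam \cite{HyUl52}. The closest results we know of are due to F\"org-Rob, Nikodem, and P\'ales \cite{FNP96}, who treat \eqref{eqm} on intervals, and to Nikodem \cite{Ni88}. The latter shows that in dimension $d$, the second inequality of \eqref{eqm} forces $\G$ to be within $O(\e\log(d+1))$ of a quasi-convex function. Dimension-free results are known for approximately \emph{affine} functions. By theorems of Kalton \cite{Ka78} and of Kalton and Roberts \cite{KaRo83}, they hold on the balls of B-convex spaces and on cubes, while by Ribe's example \cite{Ri79} they fail on the ball of $\ell_1$, see also \cite{BrKa00,CCP05}. That theory adds and averages function values. In contrast, \eqref{eqm} only permits comparing them, and it is destroyed by adding a linear function to $\G$.

It is also instructive to see that the two inequalities in \eqref{eqm} cannot be handled one at a time. Fix $2^k$ affinely independent points of $B$. Let $\G(x)$ be the smallest $l\le k$ such that $x$ is a convex combination of $2^l$ of them, and $\G(x):=k$ if there is no such $l$. Then the second inequality holds with $\e=1$, but $\G$ has distance at least $k/2$ from all quasi-convex functions. So the one-sided problem has a negative answer on \emph{every} infinite-dimensional convex set. For the two-sided problem we will see that the answer is positive on the ball of a Hilbert space, whereas on cubes, unlike in the affine case, it is positive only away from the boundary.

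Sections \ref{sec:global} and \ref{sec:interior} answer the first and the second question, respectively. Section \ref{sec:aux} collects general facts on $\e$-quasi-monotone maps, and the main results are proved in Sections \ref{sec:proof-1} and \ref{sec:proof-2}.

\section{Approximation on the Entire Set}\label{sec:global}

We start with some notation. The closed unit ball of a normed space $E$ is denoted by $B_E$ and the supremum norm by $\norm\cdot_\infty$. The set $B\subset E$ is always non-empty and convex, and we write $H:=\spann B$ and $\cone B:=\{tx:t\ge0,\,x\in B\}$. The first two of the following assumptions, including their labels, are taken from \cite{St15}.

\begin{description}[itemsep=-.3ex]
\item[B1 (Simplex face).] Some $\p'\in E'$ equals $1$ on $B$.
\item[B3 (Cone decomposition).] For some constant $K$, every $z\in H$ is a difference $z^+-z^-$ of elements of $\cone B$ with $\norm{z^+}_E+\norm{z^-}_E\le K\norm z_E$.
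\item[B7 (Closedness).] The set $B$ is closed in $(H,\norm\cdot_E)$.
\end{description}

A convex subset $C$ of an arbitrary normed space $F$ will be identified with $C\times\{1\}\subset E:=F\times\R$. Then \textbf{B1} holds, and $E'$ consists of the continuous affine functions on $F$. Moreover, \textbf{B7} holds if $C$ is closed, and \textbf{B3} holds if $C$ has non-empty interior or finite dimension.

\begin{definition}
A map $\tG:B\to\R$ is called representable if it is continuous and quasi-monotone and has a separating family in $E'$.
\end{definition}

These are the functionals characterized in \cite[Theorem 2.4]{St15}. Whether we can approximate by them depends on the following configurations.

\begin{definition}
Let $n\ge2$ and $\delta\in(0,1]$. The points $x_1,\dots,x_n\in B$ form an $(n,\delta)$-simplex of $B$ if there are $u_1',\dots,u_n'\in E'$ that are non-negative on $B$ and satisfy
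\begin{equation}\label{simplex}
 \ip{u_i'}{x_j}<\delta\,\ip{u_j'}{x_j}\,,\qquad i\ne j.
\end{equation}
\end{definition}

By adding small multiples of $\p'$, we can make the $u_i'$ strictly positive on $B$. Dividing them by their sum then gives a projective map from $B$ into the standard simplex of $\R^n$, and for small $\delta$ its image comes close to every vertex. Our last assumption forbids this for some $n$.

\begin{description}
\item[B8 (No large simplices).] There are $n\ge2$ and $\delta\in(0,1]$ such that $B$ has no $(n,\delta)$-simplex.
\end{description}

This condition is reminiscent of the absence of triangles in Benoist's description of hyperbolic Hilbert geometries \cite{Be03}. The following theorem, our main result, shows that it answers the first question.

\begin{theorem}\label{main}
If \textbf{B1} and \textbf{B7} hold, then the following are equivalent:
\begin{enumerate}
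 \item Assumption \textbf{B8} holds.
 \item There is a $c>0$ such that for all $\e>0$ and all $\e$-quasi-monotone $\G:B\to\R$ there is a quasi-monotone $\tG$ with $\norm{\G-\tG}_\infty\le c\e$.
 \item For every $1$-quasi-monotone $\G:B\to\R$ there is a quasi-monotone $\tG$ with $\norm{\G-\tG}_\infty<\infty$.
\end{enumerate}
If \textbf{B3} holds as well, these statements are also equivalent to:
\begin{enumerate}[resume]
 \item There is a $c>0$ such that for all $\e>0$ and all continuous $\e$-quasi-monotone $\G:B\to\R$ there is a representable $\tG$ with $\norm{\G-\tG}_\infty\le c\e$.
\end{enumerate}
In ii) and iv), one can choose $c$ depending only on the $n$ and $\delta$ of \textbf{B8}.
\end{theorem}

Note that $B$ may be unbounded and need not have interior points, and that no local non-constancy of $\G$ is required. Our first corollary decides the question for the classical unit balls.

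\begin{corollary}\label{lp}
Let $\mu$ be a $\sigma$-finite measure and $B$ be the closed unit ball of $L_p(\mu)$. For $1<p<\infty$, statements ii) and iv) of Theorem \ref{main} hold with a constant depending only on $p$. For $p\in\{1,\infty\}$ and infinite-dimensional $L_p(\mu)$, all four statements fail.
\end{corollary}

In particular, a single constant works for all Euclidean balls. Polytopes lie at the other extreme.

\begin{corollary}\label{polytope}
For every polytope $B$ of dimension $d\ge1$, the best constants in ii) and iv) of Theorem \ref{main} lie between $\frac12\log_2(d+1)$ and $4\lceil\log_2(d+1)\rceil$.
\end{corollary}

Applied to cubes, this shows that the direct analogue of the Kalton--Roberts theorem is false. Let us also look at the running example of \cite{St15}, which is the set
\begin{equation}\label{dens}
 \Delta^{\ge0}:=\{h\in L_\infty(\mu):h\ge0,\ \E_\mu h=1\}
\end{equation}
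in $E:=L_p(\mu)$, where $\mu$ is a probability measure and $1\le p<\infty$. It satisfies \textbf{B1}, \textbf{B3}, and \textbf{B7}. However, $n$ densities with disjoint supports form an $(n,\delta)$-simplex for every $\delta$. Hence all statements of Theorem \ref{main} fail unless $E$ is finite-dimensional.

\section{Approximation Away from the Boundary}\label{sec:interior}

The last example exploits densities that vanish somewhere, which leads us to the second question. Here the shape of the set no longer matters, and the relevant assumption concerns the surrounding normed space $F$. We call a function $f$ on a convex set \emph{$\e$-affine} if
\[
 \bigl|f((1-\alpha)x+\alpha y)-(1-\alpha)f(x)-\alpha f(y)\bigr|\le\e
\]
for all $x,y$ in this set and all $\alpha\in[0,1]$.

\begin{description}
\item[F1 (Affine stability).] There is a $\kappa\ge1$ such that for every continuous $1$-affine $f:B_F\to\R$ there is an affine $g:F\to\R$ with $|f-g|\le\kappa$ on $B_F$.
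\end{description}

For Banach spaces with the bounded approximation property, \textbf{F1} means that $F$ is a $\mathcal K$-space in the sense of Kalton, see \cite{BrKa00}. It thus holds for $L_p$, $1<p\le\infty$, and fails for $\ell_1$. Every $\e$-affine function is $\e$-quasi-monotone, and the next theorem shows that away from the boundary this small subclass decides the entire problem.

\begin{theorem}\label{interior}
For every normed space $F$, the following are equivalent:
\begin{enumerate}
 \item Assumption \textbf{F1} holds.
 \item There is a $c>0$ with the following property. If $R\ge1$, $\e>0$, $C\subset F$ is convex with diameter at most $R$, and $\G:C+B_F\to\R$ is continuous and $\e$-quasi-monotone, then there is a representable $\tG:C\to\R$ with $|\G-\tG|\le cR^2\e$ on $C$.
 \item There is a $c>0$ such that for every continuous $1$-quasi-monotone $\G:2B_F\to\R$ there is a quasi-monotone $\tG:B_F\to\R$ with $|\G-\tG|\le c$ on $B_F$.
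\end{enumerate}
In ii), one can take $c$ to be a universal multiple of $\kappa$.
\end{theorem}

For $F=L_\infty(\mu)$ we obtain a non-linear version of the Kalton--Roberts theorem. To state it for the example \eqref{dens}, we write
\[
 \Delta_\Lambda:=\{h\in\Delta^{\ge0}:1/\Lambda\le h\le\Lambda\}\,,\qquad\Lambda\ge2.
\]

\begin{corollary}\label{elic}
There is a universal constant $c$ with the following property. Let $\mu$ be a probability measure, $\Lambda\ge2$, $\e>0$, and $\G:\Delta^{\ge0}\to\R$ be $\e$-quasi-monotone and $\norm\cdot_p$-continuous for some $p\in[1,\infty)$. Then there is an elicitable $\tG:\Delta_\Lambda\to\R$, representable for $E=L_1(\mu)$, such that
\[
 |\G(h)-\tG(h)|\le c\Lambda^4\e\,,\qquad h\in\Delta_\Lambda.
\]
For atomless $\mu$, the factor $c\Lambda^4$ cannot be replaced by a number smaller than $\frac12\log_2\lfloor\Lambda\rfloor-1$.
\end{corollary}

Thus, for bounded likelihood ratios, almost convex level sets do imply almost elicitability, whatever the outcome space. We have not determined the true order of growth in $\Lambda$.

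\section{Approximate Quasi-Monotonicity}\label{sec:aux}

This section provides the tools common to both theorems. We first justify the reformulation used in the introduction.

\begin{lemma}\label{levels}
A continuous $\G:B\to\R$ is $\e$-quasi-monotone if and only if $|\G-r|\le\e$ on $[x,y]$ whenever $\G(x)=\G(y)=r$.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, suppose that $\G(x)\le\G(y)<\G(z)-\e$ for some $z\in[x,y]$. Then there is an $\tilde x\in[x,z]$ with $\G(\tilde x)=\G(y)$, and $z\in[\tilde x,y]$ gives a contradiction. For the other inequality consider $-\G$.
\end{proof}

The next lemma contains three rules, which we also use for $-\G$ without further mention. The third one expresses that distinct level sets cannot cross and are therefore roughly parallel.

\begin{lemma}\label{rules}
Let $\G$ be $1$-quasi-monotone on a convex set $X$.
\begin{enumerate}
 \item Convex combinations of $2^k$ points of $\{\G\le r\}$ lie in $\{\G\le r+k\}$.
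 \item If $y\in[x,z]\subset X$, $\G(y)\le r$, and $\G(x)>r+1$, then $\G(z)\le r+1$.
 \item Let $\G(a)\le r$, $\G(b)\ge s>r+2$, and $\lambda>1$. If $y$, $\tilde y:=y+\lambda(b-a)$, and $w:=a+(a-y)/(\lambda-1)$ lie in $X$, then $\G(y)\le r+1$ or $\G(\tilde y)\ge s-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part \emph{i)} follows by induction, and \emph{ii)} is the first inequality of \eqref{eqm}. In \emph{iii)} we have $a=\frac1\lambda y+(1-\frac1\lambda)w$ and $b=\frac1\lambda\tilde y+(1-\frac1\lambda)w$. If the assertion were false, \emph{ii)} would give both $\G(w)\le r+1$ and $\G(w)\ge s-1$.
\end{proof}

The \emph{defect} $D(\G)$ of a map $\G:B\to\R$ is the smallest $D\in[0,\infty]$ such that
\[
 \min_i\G(x_i)-D\le\G(x)\le\max_i\G(x_i)+D
\]
for all finite families $x_1,\dots,x_N\in B$ and all $x\in\conv\{x_1,\dots,x_N\}$. Every quasi-monotone $\tG$ has defect zero, and therefore
\begin{equation}\label{lower}
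 D(\G)\le2\norm{\G-\tG}_\infty\,.
\end{equation}
To obtain a converse, we first build a separating family from a discrete set of hyperplanes.

\begin{lemma}\label{interpolate}
Let $\G:B\to\R$ and $D>0$. Assume that whenever $\{\G<r-D\}$ and $\{\G>r+D\}$ are both non-empty, some element of $E'$ is negative on the first set and positive on the second. Then there are a closed interval $J$, a continuous, piecewise affine map $J\ni r\mapsto z_r'\in E'$, and a representable $\tG:B\to J$ with $\norm{\G-\tG}_\infty\le4D$, such that $\tG$ satisfies \eqref{sep} for all $r\in\mathring J$.
\end{lemma}

\begin{proof}
Let $r_l:=3Dl$ for $l\in\mathbb Z$, and call $r_l$ admissible if $\inf\G+D<r_l<\sup\G-D$. If at most one $r_l$ is admissible, then $\sup\G-\inf\G\le8D$, and we can take $\tG$ constant and $J$ a single point. Otherwise, let $J$ be the convex hull of the admissible $r_l$. We choose $z_{r_l}'$ as in the assumption and interpolate affinely between consecutive levels.

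Fix $x\in B$ and write $\phi(r):=\ip{z_r'}x$. For consecutive admissible levels, $\phi(r_l)\le0$ implies $\G(x)\le r_l+D<r_{l+1}-D$ and hence $\phi(r_{l+1})<0$. Since $\phi$ is affine in between, $\phi(r)\le0$ implies $\phi(s)<0$ for all $s>r$ in $J$. Moreover, $\phi(r_l)$ has the sign of $\G(x)-r_l$ once $|\G(x)-r_l|>D$. Hence there is a unique $\tG(x)\in J$ such that $\phi$ is positive to its left and negative to its right.

By the continuity of $\phi$, the map $\tG$ satisfies \eqref{sep} for $r\in\mathring J$. The sets $\{\tG<r\}$ and $\{\tG>r\}$ are thus convex and open in $B$ for these $r$, and by taking monotone unions, for all $r\in\R$. So $\tG$ is representable.

Finally, let $l$ be minimal with $r_l>\tG(x)$. Then either $r_l$ is admissible and $\phi(r_l)<0$, or $r_l\ge\sup\G-D$. In both cases, $\G(x)\le r_l+D\le\tG(x)+4D$. The lower bound is symmetric.
\end{proof}

The last lemma of this section reduces our questions to estimating defects.

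\begin{lemma}\label{approx}
Let $\G:B\to\R$ and $D(\G)\le D$ for some $D\in(0,\infty)$. Then there is a quasi-monotone $\tG$ with $\norm{\G-\tG}_\infty\le4D$. If $\G$ is continuous and \textbf{B1} and \textbf{B3} hold, then $\tG$ can be chosen representable.
\end{lemma}

\begin{proof}
For $r\in\R$, the sets $K_r^-:=\conv\{\G<r-D\}$ and $K_r^+:=\conv\{\G>r+D\}$ are disjoint, since they lie in $\{\G<r\}$ and $\{\G>r\}$, respectively. By Kakutani's lemma \cite{Ka37}, disjoint convex sets are contained in complementary convex sets. For $r_l:=3Dl$ we thus find a partition of $B$ into convex sets $C_l^\pm\supset K_{r_l}^\pm$. These satisfy $C_l^-\subset\{\G\le r_l+D\}\subset C_{l+1}^-$. Hence $\tG(x):=\min\{r_l:x\in C_l^-\}$ is quasi-monotone, and $\tG(x)=r_l$ implies $r_{l-1}-D\le\G(x)\le r_l+D$.

For the second assertion we verify the assumption of Lemma \ref{interpolate}. The set
\[
 Q:=\{\alpha x^+-\beta x^-:\alpha,\beta>0,\ x^\pm\in K_r^\pm\}
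\]
is a convex cone, and $0\notin Q$ by \textbf{B1}. Let $\G(x^+)>r+D$, $\G(x^-)<r-D$, and $\alpha,\beta>0$. By \textbf{B3}, a small $z\in H$ is a difference of small $z^\pm\in\cone B$. Then $\alpha x^++z^+$ and $\beta x^-+z^-$ are positive multiples of points of $B$ close to $x^+$ and $x^-$. By continuity, $\alpha x^+-\beta x^-$ is therefore an interior point of $Q$ in $H$.

The vector $x^+$ is itself of this form, because $(1-t)x^++tx^-\in\{\G>r+D\}$ for small $t>0$, and likewise for $-x^-$. By the Hahn--Banach theorem, some $z'\in E'$ is positive on the interior of $Q$ in $H$, and this $z'$ has the required signs.
\end{proof}

\section{Proofs for Section \ref{sec:global}}\label{sec:proof-1}

In this section \textbf{B1} and \textbf{B7} are always assumed. We work on the cone $P:=\{tx:t>0,\,x\in B\}$ and extend maps on $B$ by $\G(tx):=\G(x)$. This preserves $1$-quasi-monotonicity, because $x\mapsto x/\ip{\p'}x$ maps segments onto segments. Since \eqref{simplex} is invariant under scaling of the $x_j$, we may also look for $(n,\delta)$-simplices in $P$.

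For $x\in P$, let $U_x$ be the set of all $u'\in E'$ that are strictly positive on $B$ and satisfy $\ip{u'}x=1$. Then
\[
 \norm y_x:=\sup_{u'\in U_x}|\ip{u'}y|\,,\qquad y\in H,
\]
is a seminorm on the subspace where it is finite, and we have
\begin{equation}\label{ball}
 \norm y_x<1\quad\Longrightarrow\quad x+y\in P.
\end{equation}
Indeed, every functional that is strictly positive on $B$, in particular $\p'$, is positive at $x+y$. If $z:=(x+y)/\ip{\p'}{x+y}$ were not in $B$, then \textbf{B7} would give $v'\in E'$ and $s\in\R$ with $\ip{v'}z<s<\inf_Bv'$, and $v'-s\p'$ would contradict this.

We begin by translating \textbf{B8} into two properties of these seminorms. The first is a bound of the type used for sparsifying sums in cones, cf.~\cite{Sa25}. The second is B-convexity \cite{Be62}, uniformly in $x$, together with its standard self-improvement.

\begin{lemma}\label{geometry}
Assume that $B$ has no $(n,\delta)$-simplex. Let $T:=n^2/\delta$ and $m:=2n$, and define $\theta\in(0,1)$ by $m^{1-\theta}=m-\delta$. Then the following hold for all $x\in P$:
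\begin{enumerate}
 \item If $x=x_1+\dots+x_N$ with $x_i\in P$, then $\sum_i\norm{x_i}_x\le T$.
 \item If $\norm{y_1}_x,\dots,\norm{y_N}_x\le1$, then $\norm{\sum_i\pm y_i}_x\le mN^{1-\theta}$ for suitable signs.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{i).} Otherwise there are $u_i'\in U_x$ such that the numbers $b_i:=\ip{u_i'}{x_i}>0$ have a sum $b>T$. Draw indices $i_1,\dots,i_n$ independently, taking $i$ with probability $b_i/b$. For $s\ne t$ we have
\[
 \E\,\frac{\ip{u_{i_s}'}{x_{i_t}}}{b_{i_t}}=\E\sum_{j=1}^N\frac{\ip{u_{i_s}'}{x_j}}b=\frac1b\,.
\]
Since $n(n-1)/b<\delta$, there is an outcome for which all these quotients are smaller than $\delta$. This gives an $(n,\delta)$-simplex.

\emph{ii).} We first show that for $N=m$ we can achieve the bound $m-\delta$. If not, then for each $i\le m$ there are $u_i'\in U_x$ and $\sigma_i\in\{-1,1\}$ with
\[
 \sigma_i\Bigl(\ip{u_i'}{y_i}-\sum_{j\ne i}\ip{u_i'}{y_j}\Bigr)>m-\delta\,.
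\]
After renumbering, and possibly replacing all $y_j$ by $-y_j$, we have $\sigma_1=\dots=\sigma_n=1$. After shrinking the $y_j$ slightly, we also have $x_j:=x+y_j\in P$ by \eqref{ball}. Each of the $m$ signed terms above is at most $1$ and hence exceeds $1-\delta$. For distinct $i,j\le n$ this gives $\ip{u_i'}{x_j}<\delta$ and $\ip{u_j'}{x_j}\ge1$, so we have found an $(n,\delta)$-simplex.

By grouping and induction, $m^l$ vectors of seminorm at most $1$ have a signed sum of seminorm at most $(m-\delta)^l=m^{l(1-\theta)}$. For general $N$ we pad with zeros up to a length $m^l\le mN$.
\end{proof}

Next, repeated halving, as in discrepancy theory, yields a form of the approximate Carath\'eodory theorem that keeps the barycenter. See \cite{Br81} for the connection between such results and B-convexity.

\begin{lemma}\label{halving}
In the situation of Lemma \ref{geometry}, fix an integer $k\ge1$ with
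\[
 m\sum_{l\ge k}2^{-l\theta}\le\frac1{42T}\,.
\]
Let $L\ge k$ and $\rho>0$. Then every list of $2^L$ vectors with $\norm{y_i}_x\le\rho$ can be partitioned into blocks of length $2^k$ whose averages have $\norm\cdot_x$-distance at most $\rho/(42T)$ from the average of the whole list.
\end{lemma}

\begin{proof}
Given a block of length $2^{l+1}$, arrange it in pairs and apply Lemma \ref{geometry} \emph{ii)} to the $2^l$ differences. The signs divide the block into two halves whose sums differ by at most $2\rho m2^{l(1-\theta)}$. The average of each half is thus within $\rho m2^{-l\theta}$ of the average of the block. Now do this for $l=L-1,\dots,k$ and add the errors.
\end{proof}

The following proposition is the core of the proof, and the place where both inequalities of \eqref{eqm} interact. Averaging and dilating increase our bound on $\G$ at each step. We will find a single vector whose addition cancels this increase, so that errors do not accumulate.

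\begin{proposition}\label{local}
In the situation of Lemma \ref{halving}, let $\G:P\to\R$ be $1$-quasi-monotone and $N$ be a power of two. Assume that $y_1,\dots,y_N\in H$ satisfy $\sum_jy_j=0$, as well as $\norm{y_j}_x\le1/21$ and $\G(x+y_j)\le0$ for all $j$. Then $\G(x)\le k+4$.
\end{proposition}

\begin{proof}
By \eqref{ball}, $G(y):=\G(x+y)$ is defined for $\norm y_x<1$. We will evaluate it only at vectors of seminorm at most $20/21$. Suppose that $M:=G(0)>k+4$. Then $M>5$, and we have the rules
\begin{align}
 G(y)\le r<M-1,\quad t\ge1\quad&\Longrightarrow\quad G(ty)\le r+1\,,\label{dilate}\\
 G(y)<M-1,\quad G(a)\le0\quad&\Longrightarrow\quad G(y+2a)\le1\,.\label{reset}
\end{align}
The first is Lemma \ref{rules} \emph{ii)}. For the second, $0\in[-y,y]$ gives $G(-y)\ge M-1>1$. Since $a$ is the midpoint of $-y$ and $y+2a$, Lemma \ref{rules} \emph{ii)} applies again.

To choose $a$, write $i\to j$ if $G(2y_j-y_i)\le2$. The midpoint of $2y_j-y_i$ and $2y_i-y_j$ is $(y_i+y_j)/2$, where $G\le1$. Hence $i\to j$ or $j\to i$ for all $i,j$, including $i=j$. Following Landau's argument for tournaments \cite{La53}, let $i_0$ have the largest number of successors. Then for every $j$ there is an $i$ with $i_0\to i\to j$. Otherwise all successors of $i_0$ would be successors of $j$, and $j$ itself would be an additional one. With $a:=y_{i_0}$, the identity
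\[
 \tfrac13(2y_i-a)+\tfrac23(2y_j-y_i)=\tfrac13(4y_j-a)
\]
now gives $G(\frac13(4y_j-a))\le3$. So $G(16y_j-4a)\le4$ by \eqref{dilate}, and by \eqref{reset} all vectors $16y_j$ belong to
\[
 W:=\{w\in H:\norm w_x\le16/21,\ G(w-2a)\le1\}\,.
\]

Let $\bar w$ be an average of $2^k$ elements of $W$ with $\norm{\bar w}_x\le8/21$. Then Lemma \ref{rules} \emph{i)}, \eqref{dilate}, and \eqref{reset} successively yield
\[
 G(\bar w-2a)\le k+1\,,\qquad G(2\bar w-4a)\le k+2\,,\qquad G(2\bar w-2a)\le1\,,
\]
that is, $2\bar w\in W$. By Lemma \ref{halving}, every list in $W$ with sum zero and length $2^{kL}$, $L\ge1$, therefore produces a list in $W$ with sum zero and length $2^{k(L-1)}$. Starting with the vectors $16y_j$, each repeated equally often, we arrive at $0\in W$. Thus $G(-2a)\le1$, and $0\in[-2a,a]$ gives the contradiction $M\le2$.
\end{proof}

For the converse implications we use the min-entropy. It plays the role that the Shannon entropy has in \cite{Ri79}.

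\begin{lemma}\label{entropy}
Let $x_1,\dots,x_n$ be an $(n,\delta)$-simplex of $B$. Then there is a continuous $1$-quasi-monotone $\G:B\to[0,\log_2n]$ whose restriction to $\conv\{x_1,\dots,x_n\}$ has defect at least $\log_2n-2\log_2(1+n\delta)$.
\end{lemma}

\begin{proof}
We take the $u_i'$ in \eqref{simplex} strictly positive on $B$ and put $s:=\sum_iu_i'$, $q:=\max_iu_i'$, and $\G:=\log_2(s/q)$. For $x,y\in P$ we have
\[
 \frac{s(x)+s(y)}{q(x)+q(y)}\le\frac{s(x+y)}{q(x+y)}\le2\,\frac{s(x)+s(y)}{q(x)+q(y)}\,.
\]
The left-hand side lies between $s(x)/q(x)$ and $s(y)/q(y)$, so $\G$ is $1$-quasi-monotone. By \eqref{simplex} we have $\G(x_j)\le\log_2(1+n\delta)$. On the other hand, $x:=\sum_jx_j/\ip{u_j'}{x_j}$ satisfies $1\le\ip{u_i'}x\le1+n\delta$ for all $i$, and hence $\G(x)\ge\log_2n-\log_2(1+n\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{i)} $\Rightarrow$ \emph{ii)} and \emph{iv)}. We may assume $\e=1$. By Lemma \ref{approx} it suffices to show $D(\G)\le2k+4$, with $k$ from Lemma \ref{halving}. Since we may add constants to $\G$ and change its sign, it is enough to prove $\G(x)\le2k+4$ whenever $x=x_1+\dots+x_N$ with $x_i\in P$ and $\G(x_i)\le0$.

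By Lemma \ref{geometry} \emph{i)}, for large $L$ there are positive integers $N_i\ge2^L\norm{x_i}_x/(2T)$ with sum $2^L$. Consider the list in which $2^Lx_i/N_i$ occurs $N_i$ times. Its average is $x$, and its entries lie in $\{\G\le0\}$ and have seminorm at most $2T$. Lemma \ref{halving} yields $2^{L-k}$ block averages $x+y_j$ with $\norm{y_j}_x\le1/21$ and $\sum_jy_j=0$. Moreover, $\G(x+y_j)\le k$ by Lemma \ref{rules} \emph{i)}. Now apply Proposition \ref{local} to $\G-k$.

\atob{ii}{iii} This is clear.

\atob{iv}{i} If \textbf{B8} fails, then Lemma \ref{entropy} with $\delta=1/n$ and \eqref{lower} give $2c\ge\log_2n-2$ for all $n$.

\atob{iii}{i} Assume that \textbf{B8} fails. By diagonal dominance, the points of an $(N,1/N)$-simplex are linearly independent, and any $n\ge2$ of them form an $(n,1/n)$-simplex. Given a finite-dimensional subspace $V$, we can thus take $N=n+\dim V$ and find an $(n,1/n)$-simplex that is linearly independent modulo $V$. Inductively, we obtain disjoint $(n,1/n)$-simplices $X_n$, $n\ge2$, with linearly independent union.

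Let $\psi:E\to\R$ be linear, not necessarily continuous, with $\psi=n$ on $X_n$, and let $\G_n$ be the map of Lemma \ref{entropy} for $X_n$. With $n$ ranging over the integers $n\ge2$, define
\[
 \G(x):=\begin{cases}
 0&\text{if }\psi(x)\le1,\\
 n^2&\text{if }n-1<\psi(x)<n,\\
 n^2+\G_n(x)&\text{if }\psi(x)=n.
 \end{cases}
\]
Then $\psi(x)<\psi(y)$ implies $\G(x)\le\G(y)$, so $\G$ is monotone on each segment on which $\psi$ is not constant. On all other segments it is clearly $1$-quasi-monotone. Since $D(\G)\ge\log_2n-2$ for all $n$, statement \emph{iii)} fails by \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lp}]
Let $1<p<\infty$ and $1/p+1/q=1$. We compare $L_p(\mu)$ with a Hilbert space by the Mazur map. Write $t^{[\alpha]}:=\sign(t)|t|^\alpha$ and
\[
 Y(s,t):=s^2/p+t^2/q-s^{[2/p]}\,t^{[2/q]}\,.
\]
This function is continuous and homogeneous of degree two, and by Young's inequality it is positive for $s\ne t$. Moreover, $Y(\cdot,1)$ has a double zero at $1$ with second derivative $4/(pq)$. By the compactness of the unit circle, $Y(s,t)$ and $(s-t)^2$ are thus comparable, with constants depending only on $p$. For $x$ and $g$ in the unit balls of $L_p(\mu)$ and $L_q(\mu)$, we have
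\[
 1-\ip gx=\int Y\bigl(x^{[p/2]},g^{[q/2]}\bigr)\,d\mu+\frac{1-\norm x_p^p}p+\frac{1-\norm g_q^q}q\,.
\]
Hence $1-\ip gx$ is comparable to the squared distance between
\[
 \bigl(x^{[p/2]},(1-\norm x_p^p)^{1/2},0\bigr)\qquad\text{and}\qquad\bigl(g^{[q/2]},0,(1-\norm g_q^q)^{1/2}\bigr)
\]
in the Hilbert space $L_2(\mu)\times\R^2$.

Now consider a $(3,\delta)$-simplex. Its functionals are the affine functions $\alpha_i(1-\ip{g_i}\cdot)$ for some $\alpha_i>0$ and $\norm{g_i}_q\le1$. Put $s_{ij}:=1-\ip{g_i}{x_j}$ and $\beta_j:=\alpha_js_{jj}>0$. The triangle inequality gives a constant $C_p\ge1$ with $s_{ii}\le C_p(s_{ij}+s_{lj}+s_{li})$ for all $i,j,l$. Let $j$ minimize $\beta_j$, and name the other two indices $i,l$ so that $\alpha_i\le\alpha_l$. Then \eqref{simplex} yields
\[
 \beta_i\le C_p(\alpha_is_{ij}+\alpha_ls_{lj}+\alpha_ls_{li})<C_p\delta(2\beta_j+\beta_i)\le3C_p\delta\beta_i\,.
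\]
So \textbf{B8} holds with $n=3$ and $\delta=1/(3C_p)$.

For $p\in\{1,\infty\}$, let $x$ be the center of $B$. On $L_p(\mu)\times\{0\}$ we then have $\norm\cdot_x=\norm\cdot_p$. An infinite-dimensional $L_p(\mu)$ contains every $\ell_1^N$ isometrically, so \textbf{B8} fails by Lemma \ref{geometry} \emph{ii)}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{polytope}]
As in \cite{Ni88}, Carath\'eodory's theorem and Lemma \ref{rules} \emph{i)} give $D(\G)\le\lceil\log_2(d+1)\rceil\e$. Lemma \ref{approx} then yields the upper bound.

For the lower bound, take faces $B=G_0\supsetneq\dots\supsetneq G_d\supsetneq G_{d+1}=\emptyset$. For $0\le j\le d$, pick $x_j\in G_j\setminus G_{j+1}$ and a functional $u_j'$ that is non-negative on $B$ and whose zero set in $B$ is $G_{j+1}$. Then $\ip{u_i'}{x_j}=0<\ip{u_j'}{x_j}$ for $i<j$. Given $\delta$, the functionals $t^ju_j'$ thus satisfy \eqref{simplex} for small $t>0$. Now use Lemma \ref{entropy} and \eqref{lower}, and let $\delta\to0$.
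\end{proof}

\section{Proofs for Section \ref{sec:interior}}\label{sec:proof-2}

We first recall a standard criterion for being close to an affine function.

\begin{lemma}\label{sandwich}
Let $f:B_F\to\R$ be continuous, and assume that $|f(\sum_i\alpha_ix_i)-\sum_i\alpha_if(x_i)|\le\kappa$ for all finite convex combinations. Then there is an affine $g$ with $|f-g|\le\kappa$ on $B_F$.
\end{lemma}

\begin{proof}
The convex envelope $\check f$ and the concave envelope $\hat f$ satisfy
\[
 f-\kappa\le\hat f-\kappa\le f\le\check f+\kappa\le f+\kappa\,.
\]
By the Hahn--Banach theorem, there is an affine $g$ between $\hat f-\kappa$ and $\check f+\kappa$ on the open ball. The bound extends to $B_F$ by continuity along rays.
\end{proof}

The main step deals with a place where $\G$ increases quickly. There we write an approximate level set as the graph of an approximately affine function, to which \textbf{F1} can be applied. The difficulty is to find a direction in which this graph is defined over a whole ball.

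\begin{proposition}\label{graph}
Let \textbf{F1} hold, $A:=640\kappa$, and $\G:25B_F\to\R$ be continuous and $1$-quasi-monotone. Assume that $\G(0)\le-6$ and $\G(v)\ge6$ for some $v$ with $\norm v\le1/A$. If $x\in B_F\cap\{\G\ge0\}$ and $L\in\R$ satisfy
\[
 x+Lv\in\conv\bigl(B_F\cap\{\G\le0\}\bigr)\,,
\]
then $L\le A$.
\end{proposition}

\begin{proof}
We first construct the direction. By Lemma \ref{rules} \emph{iii)}, all $y\in B_F$ satisfy
\begin{equation}\label{jump}
 \G(y)\le-5\qquad\text{or}\qquad\G(y+2v)\ge5\,.
\end{equation}
Lemma \ref{rules} \emph{ii)} gives $\G(-v)\le-5$. By continuity, the distance $t$ from $-v$ to $\{\G\ge0\}$ therefore satisfies $0<t\le2\norm v$, and $\G\le0$ on $-v+tB_F$. Pick $w$ with $\norm w\le2t$ and $\G(w-v)\ge0$. Since $w-v\in[0,5w-5v]$, we have $\G(5w-5v)\ge-1$. For $a:=-3v$ and $e:=5w$, two applications of \eqref{jump} now show
\begin{equation}\label{steep}
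 \G\le-5\ \text{ on }a+tB_F\,,\qquad\G(a+e)\ge5\,,\qquad\norm e\le10t\le20\norm v\,.
\end{equation}

Next we define the graph. Let $s_0:=1+2/t$, so that $\norm{s_0e}\le21$. For $y\in B_F$, the vector $u:=t(y-a)/2$ has norm at most $t$. The point $a+e$ lies on the segment from $a\mp u$ to $a+s_0e\pm(y-a)$. By \eqref{steep} and Lemma \ref{rules} \emph{ii)}, we thus have $\G\ge4$ at both $y+s_0e$ and $2a-y+s_0e$. Since $a$ is the midpoint of the latter point and $y-s_0e$, we also get $\G(y-s_0e)\le-4$.

By the intermediate value theorem, the relatively open sets $\{y\in B_F:|\G(y-se)|<1\}$, $|s|\le s_0$, cover $B_F$. Let $(\chi_s)$ be a locally finite partition of unity subordinate to this cover, and $f:=\sum_ss\chi_s$. Then $f$ is continuous, and $f(y)$ lies between two values $s$ with $|\G(y-se)|<1$. Consequently,
\begin{equation}\label{height}
 |\G(y-f(y)e)|\le2\,,\qquad y\in B_F.
\end{equation}

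Let us show that $f$ is $2$-affine. Lemma \ref{rules} \emph{iii)}, applied to $a$ and $a+e$, gives $\G(z)\le-4$ or $\G(z+\lambda e)\ge4$ whenever $\lambda\ge2$ and $z,z+\lambda e\in22B_F$. For $y\in B_F$ and $y-se\in22B_F$, we conclude from \eqref{height} that
\begin{equation}\label{compare}
\begin{aligned}
 \G(y-se)<4\quad&\Longrightarrow\quad f(y)<s+2\,,\\
 \G(y-se)>-4\quad&\Longrightarrow\quad f(y)>s-2\,.
\end{aligned}
\end{equation}
If $y=(1-\alpha)y_0+\alpha y_1$ and $s=(1-\alpha)f(y_0)+\alpha f(y_1)$ with $y_0,y_1\in B_F$ and $\alpha\in[0,1]$, then \eqref{height} gives $|\G(y-se)|\le3$, and hence $|f(y)-s|<2$.

Now \textbf{F1} provides an affine $g$ with $|f-g|\le2\kappa$ on $B_F$. Using \eqref{compare} with $s=0$, we obtain
\begin{equation}\label{sides}
 g\le4\kappa\ \text{ on }B_F\cap\{\G\le0\}\,,\qquad g\ge-4\kappa\ \text{ on }B_F\cap\{\G\ge0\}\,.
\end{equation}

It remains to estimate the linear part $\ell$ of $g$ at $v$. By \eqref{steep} we have $\G(a+e/10)\le-5$. This point lies on the segment from $v$ to
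\[
 v+160\kappa\,(a+e/10-v)=v-Av+16\kappa e\in2B_F\,,
\]
so $\G\le-4$ at the latter point. Since $v-Av\in B_F$, \eqref{compare} with $s=-16\kappa$ gives $g(v-Av)\le-12\kappa$. As $g(v)\ge-4\kappa$, we find $A\ell(v)\ge8\kappa$. On the other hand, \eqref{sides} shows $L\ell(v)=g(x+Lv)-g(x)\le8\kappa$, and therefore $L\le A$.
\end{proof}

The next result shows that a large defect always produces the configuration just excluded.

\begin{proposition}\label{defect}
Let \textbf{F1} hold, $R\ge1$, and $C\subset F$ be convex with diameter at most $R$. Then every continuous $1$-quasi-monotone $\G:C+25B_F\to\R$ satisfies
\[
 D(\G_{|C})\le24N+3\,,\qquad\text{where }N:=\lceil(R+1)^2(640\kappa+2)\rceil\,.
\]
\end{proposition}

\begin{proof}
Assume the contrary. After adding a constant and possibly changing the sign of $\G$, we find finitely many $y_j\in C$ with $\G(y_j)\le0$ and an $x\in\conv\{y_j\}$ with $\G(x)\ge24N+3$. Choose $a\in[y_1,x]$ with $\G(a)=2$, and put $u:=(x-a)/2$ and $\beta:=1/(R+1)$.

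We claim that there are $r\in\R$, $\gamma\ge\beta$, points $\bar y_j\in C+B_F$, and a segment $[\bar x-u,\bar x]\subset C$ such that
\begin{equation}\label{margin}
 \G(\bar y_j)\le r\,,\quad\G(\bar x-u)\le r\,,\quad\G(\bar x)\ge r+12N\,,\quad\bar x+\gamma u\in\conv\{\bar y_j\}\,.
\end{equation}
If $\G(a+u)\ge12N+2$, take $r:=2$, $\gamma:=1$, $\bar y_j:=y_j$, and $\bar x:=a+u$. Otherwise take $r:=12N+3$, $\gamma:=\beta$, $\bar y_j:=y_j+\beta u$, and $\bar x:=x$. In the second case, only $\G(\bar y_j)\le r$ needs a proof. If it fails, apply Lemma \ref{rules} \emph{iii)} to the pair $y_j,\bar y_j$, with starting point $a$ and $\lambda=R+1$. This is allowed because $y_j+(y_j-a)/R\in C+B_F$. We obtain $\G(a)\le1$ or $\G(a+u)\ge12N+2$, and both are false. This proves the claim.

For $i=0,\dots,N$, let $q_i$ be the first point on the way from $\bar x-u$ to $\bar x$ at which $\G$ equals $r+12i$. These points occur in their natural order. For some $i<N$ we thus have $v:=q_{i+1}-q_i=\tau u$ with $0<\tau\le1/N$. In particular, $\norm v\le R/(2N)\le\beta/A$, where $A=640\kappa$. We move the origin to $q_i$ and subtract $r+12i+6$ from $\G$. Then $\G$ is defined on $25B_F$, and
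\[
 \G(0)=-6\,,\qquad\G(v)=6\,,\qquad\G(\bar y_j)\le-6\,,\qquad\G(\bar x)\ge6\,.
\]
Since $\norm{\bar y_j}\le R+1$ and $\norm{\bar x}\le R$, the points $\beta\bar y_j$ lie in $B_F\cap\{\G\le0\}$, and $x^*:=\beta\bar x+(1-\beta)v$ lies in $B_F\cap\{\G\ge0\}$. By \eqref{margin}, the convex hull of the $\beta\bar y_j$ contains $\beta(\bar x+\gamma u)=x^*+Lv$, where
\[
 L:=\beta\gamma/\tau-(1-\beta)\ge\beta^2N-1>A\,.
\]
This contradicts Proposition \ref{graph}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{interior}]
\atob{i}{ii} Let $C_1:=C+\frac12B_F$. After a dilation by $50$, Proposition \ref{defect} shows that $D(\G_{|C_1})$ is at most a universal multiple of $\kappa R^2\e$. Since $C_1$ has non-empty interior, Lemma \ref{approx} gives a representable approximation on $C_1$. Its restriction to $C$ is again representable.

\atob{ii}{iii} Take $C=B_F$.

\atob{iii}{i} By scaling, it suffices to consider a continuous $1$-affine $f$ on $2B_F$. Let $x=\sum_i\alpha_ix_i$ be a convex combination of points of $B_F$. We claim that $|f(x)-\sum_i\alpha_if(x_i)|\le2c$. For fixed $x$ and $x_i$, the admissible weights form a polytope whose vertices are supported on affinely independent points. We may thus assume that the $x_i$ are affinely independent. Then some continuous affine $g_0$ agrees with $f$ at these points. Since $f-g_0$ is continuous and $1$-quasi-monotone, the claim follows from \emph{iii)} and \eqref{lower}.

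Lemma \ref{sandwich} now gives an affine $g$ with $|f-g|\le2c$ on $B_F$. For $x\in2B_F$, the $1$-affinity of $f-g$ on $[0,x]$ finally yields
\[
 |(f-g)(x)|\le2|(f-g)(x/2)|+|(f-g)(0)|+2\le6c+2\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{elic}]
We use the Kalton--Roberts theorem \cite{KaRo83} in the form given by Brudnyi and Kalton \cite[Theorem 3.9]{BrKa00}: the spaces $\ell_\infty^n$ satisfy \textbf{F1} with a constant $\kappa_0$ independent of $n$. Finitely many simple functions in $F:=L_\infty(\mu)$ lie in a subspace isometric to some $\ell_\infty^n$. Hence every continuous $1$-affine $f:B_F\to\R$ satisfies the assumption of Lemma \ref{sandwich} with $\kappa=2\kappa_0$, first for simple $x_i$ and then, by density, for all $x_i$. So $F$ satisfies \textbf{F1} with a universal constant.

Extend $\G$ to the cone $P$ over $\Delta^{\ge0}$ as in Section \ref{sec:proof-1}. This extension is $\norm\cdot_\infty$-continuous and invariant under dilations. The set $C:=50\Lambda\Delta_\Lambda$ has diameter at most $50\Lambda^2$, and $C+25B_F\subset P$. By Proposition \ref{defect}, the defect of $\G$ on $\Delta_\Lambda$ is therefore at most $D_0:=c_0\Lambda^4\e$, with a universal $c_0$.

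We now restrict $\G$ to $\Delta_\Lambda$. This set is weakly compact in $E:=L_1(\mu)$, and on it $\norm\cdot_1$ and $\norm\cdot_p$ induce the same topology. The closed convex hulls of $\{\G<r-2D_0\}$ and $\{\G>r+2D_0\}$ lie in $\{\G\le r-D_0\}$ and $\{\G\ge r+D_0\}$, respectively. They are thus disjoint and weakly compact, and if both are non-empty, they are strictly separated by an element of $E'=L_\infty(\mu)$. After subtracting a constant function, this element is negative on the first hull and positive on the second.

Lemma \ref{interpolate} with $D=2D_0$ now yields $J$, $(z_r')_{r\in J}\subset L_\infty(\mu)$, and a representable $\tG$ within $8D_0$ of $\G$. Fix $r_0\in J$, let $\pi(r)$ be the point of $J$ nearest to $r$, and define
\[
 S(r,\omega):=|r-\pi(r)|-\int_{r_0}^{\pi(r)}z_s'(\omega)\,ds\,.
\]
By \eqref{sep}, the expected score under $h\,d\mu$ is strictly decreasing for $r<\tG(h)$ and strictly increasing for $r>\tG(h)$. Hence $\tG$ is elicitable.

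For the last assertion, partition the underlying space into $n:=\lfloor\Lambda\rfloor$ sets $A_j$ of measure $1/n$. The densities $x_j:=1/\Lambda+(1-1/\Lambda)\,n\mathbf 1_{A_j}$ lie in $\Delta_\Lambda$. With $\ip{u_i'}h:=\int_{A_i}h\,d\mu$, they form an $(n,1/n)$-simplex of $\Delta^{\ge0}$, so the assertion follows from Lemma \ref{entropy} and \eqref{lower}.
\end{proof}

\end{document}
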